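\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\best}{top}

\title{On the Winners and Losers from Integrating\\ Large Random Shapley--Scarf Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many agents gain and lose when large Shapley--Scarf markets with independent, uniformly random preferences merge. In a community whose population share tends to $\alpha\in(0,1)$, the fractions of winners and losers converge to constants, which we characterize by a partial differential equation. This answers a question of Kumar, Manocha and Ortega, whose upper bound on the fraction of losers tends to one. If $\alpha\le 1/2$, then in the limit a strict majority gains and fewer than 30\% lose. As $\alpha\to0$, the limiting fraction of losers is asymptotic to $\frac{\alpha}{2}\ln\frac1\alpha$.
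\end{abstract}

\section{Introduction}

House swaps and kidney exchanges are often organized in separate pools. When pools merge, each participant meets both new trading partners and new competitors, so some participants end up worse off. Support for a merger therefore depends on how many gain and how many lose, and average welfare does not reveal these numbers.

\citet{kmo} study this problem in the housing market of \citet{ss}, with the core allocation chosen both before and after the merger. They give tight worst-case bounds and, for independent and uniform preferences, an exact formula for the expected gain in rank. For the expected number of losers in a community of $m$ agents, their Proposition 4 gives the upper bound $m-\sqrt{2\pi m}+O(\log m)$. They single this out as the one bound of theirs that is not tight, and leave its improvement open. As a fraction of the community it tends to 100\%, while their simulations show between 14\% and about 22\%. We find the asymptotically exact answer in the same random model, which is assumed throughout.

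The main result (Proposition \ref{prop:limit}) is a law of large numbers. Suppose that a community has $m$ of the $n$ agents, and that $m/n\to\alpha\in(0,1)$. Then its fraction of losers converges in mean to
\[
\lambda^-(\alpha)=\frac1\alpha\int_0^1\!\!\int_0^\alpha\frac{w-H}{u+w-H}\,H_{uw}\,dw\,du,
\]
where $H$ is the unique solution, in the sense of Section \ref{sec:limit}, of
\[
H_{uw}=H_uH_w\Big(\frac1H+\frac1{u+w-2H}\Big),\qquad H(u,\alpha)=\alpha u,\quad H(1,w)=w.
\]
A similar formula gives the fraction of winners. In fact we obtain the whole limiting joint distribution of the ranks before and after integration.

The second result (Proposition \ref{prop:bounds}) extracts elementary bounds from this equation. If $\alpha\le1/2$, the limiting fraction of strict winners exceeds one half, and that of losers is at most $\frac23\ln2-\frac16<0.3$. For three large communities with population shares of 60\%, 30\% and 10\%, the limiting fractions of losers are below 34\%, 22\% and 11\%, respectively.

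The third result (Proposition \ref{prop:small}) shows that our bounds on losers agree in their first two terms as $\alpha\to0$. When $k$ large communities of equal size merge, the limiting fraction of losers is
\[
\frac{2\ln k-1}{4k}+O\Big(\frac{\ln^2k}{k^2}\Big).
\]

The fourth result (Proposition \ref{prop:economy}) extends the law of large numbers to the whole economy. It allows any number of communities of any sizes, provided that the largest population share stays bounded away from one.

\paragraph{Structure of the paper} Earlier work is reviewed in Section \ref{sec:lit}. Section \ref{sec:model} sets up the model, and Section \ref{sec:example} illustrates it. The limit is derived in Section \ref{sec:limit}, and its consequences in Section \ref{sec:bounds}. Section \ref{sec:concl} lists what remains open.

\section{Related Literature}\label{sec:lit}

The closest work is \citet{kmo}. Their bound rests on the observation that each trading cycle of a segregated market contains an agent who is not harmed. Since a random market of size $m$ has about $\sqrt{2\pi m}$ cycles, this accounts for a vanishing fraction of the agents. They deduce that losers are a minority in expectation when the communities have equal size and at most 25 members. For marriage markets, \citet{o18} shows that integration harms at most half of the agents, and \citet{o19} that the losses can nevertheless be large.

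A single random housing market is well understood. \citet{fp} analyse its trading cycles, and we use their estimate of the number of cycles. \citet{knuth} and \citet{as} prove that the core from random endowments is equivalent to random serial dictatorship. Under that mechanism, an expected $(n+1)/2$ agents receive their first choice \citep[see][Section 3]{ozaz}. Such agents cannot be losers, so these known facts already put the expected fraction of losers below one half. We regard this as the benchmark to improve on. \citet{ct} study top trading cycles with random priorities, and find the limiting joint distribution of preference and priority ranks within one market. To count winners and losers, one needs the joint outcome of two markets that share the same preferences, which none of these results describes.

Several of our tools are standard. Running top trading cycles along a single path is a familiar implementation, and we reveal preferences by the principle of deferred decisions \citep{kmp}. Encoding two orders by a measure on a rectangle comes from the theory of permutation limits \citep{hkmrs}. The passage from local estimates to a differential equation is in the spirit of \citet{wormald}, though here there are two time parameters. An equation for the joint law of deletion times in two coupled processes also appears in work on frozen percolation \citep{rst}. That analogy suggested our approach, but we use no result from it.

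\section{Model}\label{sec:model}

\paragraph{Preliminary definitions} Each agent in $N=\{1,\dots,n\}$ owns one house, which we name after her. Agent $i$ has a strict preference list $\succ_i$ over $N$. The lists are independent and uniformly distributed. We write $\rk_i(h)$ for the position of house $h$ in this list, with 1 the best, and $\best_i(S)$ for her favourite house in a set $S$.

In the \emph{top trading cycles} algorithm (TTC), agents point to the owner of their favourite remaining house. The members of a cycle take the houses they point to and leave. A cycle persists until it is removed, and the outcome does not depend on the order of removal. It is the unique allocation in the core defined by weak domination \citep{ss,rp}.

The agents are partitioned deterministically into communities $C_1,\dots,C_k$ of sizes $n_1,\dots,n_k$. Agent $i$ receives $x_i$ when TTC is applied to $N$, and $y_i$ when it is applied to her community alone. The \emph{winners} and \emph{losers} are
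\[
N^+=\{i:x_i\succ_iy_i\},\qquad N^-=\{i:y_i\succ_ix_i\}.
\]
We usually fix one community $C$, of size $m$, and write $N_C^\pm=N^\pm\cap C$.

\paragraph{New definitions} Let $\pi$ be a uniformly random ordering of $N$, independent of the preferences. A \emph{run} executes TTC while keeping a path of agents. At the start the path is empty and all agents of the market are undiscovered. The following rules are applied until everybody has left.
\begin{enumerate}
\item If the path is empty, the first undiscovered agent according to $\pi$ is discovered and put on the path.
\item Otherwise the last agent on the path points to the owner of her favourite remaining house. If this owner is undiscovered, she is discovered and appended to the path. If she is already on the path, the resulting cycle trades and leaves.
\end{enumerate}
The \emph{integrated run} takes place on $N$ and the \emph{segregated run} on $C$. Let $A_i$ and $B_i$ be the sets of agents discovered after $i$ in the integrated and the segregated run, respectively.

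An agent is \emph{regular} in a run if she points exactly once, and points to an undiscovered agent. If $i$ is regular in the integrated run, then $x_i=\best_i(A_i)$, and $x_i$ is the next agent discovered. The same holds for $y_i$ and $B_i$ in the segregated run. Let $X$ be the number of agents who are irregular in at least one of the two runs.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] $\EE X=O(\sqrt n)$. In the integrated run, the order of discovery is uniform and each agent is irregular with probability $O(n^{-1/2})$.
\item[(b)] Up to the moment at which it discovers $i$, each run is determined by $\pi$ and the lists $\succ_{-i}$ of the other agents.
\item[(c)] Suppose that we ask a sequence of questions, each about one agent's list and each chosen on the basis of $\pi$ and the earlier answers. Given $\pi$ and the answers, the lists are independent, and each is uniform among those consistent with the answers about it.
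\end{enumerate}
\end{lemma}

\begin{proof}
A cycle makes at most two agents irregular: the one who closes it and the one left at the end of the path. By Theorem 2 of \citet{fp}, the expected number of cycles in a market of size $s$ is $\sqrt{2\pi s}+O(\log s)$. This bounds $\EE X$, and the rest of (a) follows from symmetry under relabelling $N$. Part (b) holds because nobody points before she is discovered. For (c), given $\pi$, the profiles that produce a given sequence of answers form a product set.
\end{proof}

\section{Running Example}\label{sec:example}

Let $n=6$ and $C=\{1,2,3,4\}$, let $\pi$ be the natural order, and let the lists begin as follows.
\begin{center}
\begin{tabular}{l|cccc|cc}
Agent&1&2&3&4&5&6\\ \midrule
First choice&2&5&4&1&4&3\\
Second choice&$\cdot$&3&6&$\cdot$&$\cdot$&$\cdot$
\end{tabular}
\end{center}
The segregated run discovers $1,2,3,4$, who form one cycle. The integrated run discovers the cycle $1,2,5,4$ and then the cycle $3,6$. Agents 1, 2 and 3 are regular in both runs.

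The fate of such an agent is decided by her favourite house in $A_i\cup B_i$. For agent 1 it is house 2, which lies in both sets, so she is unaffected. For agent 2 it is house 5, which lies only in $A_2$, so she wins. Agent 3 has $A_3=\{6\}$ and $B_3=\{4\}$. She prefers house 4, so she loses.

By Lemma \ref{lem:basic}(b), the pair $(A_i,B_i)$ is independent of $\succ_i$. Our task is therefore to find the sizes of these two sets and of their intersection. The difficulty is that the two orders of discovery are dependent. In the example, both runs move from agent 1 to agent 2, because both consult the same list. Such common steps do not become rare in large markets.

\section{Exact Average-case Results}\label{sec:limit}

Fix $\alpha\in(0,1)$. An \emph{overlap function} is a function $H(u,w)=\mu([0,u]\times[0,w])$, where $\mu$ is a measure on $[0,1]\times[0,\alpha]$, such that
\[
H(u,\alpha)=\alpha u,\qquad H(1,w)=w.
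\]
The interpretation is that the last $un$ agents of the integrated run and the last $wn$ agents of the segregated run have about $H(u,w)n$ members in common. An overlap function is nondecreasing and 1-Lipschitz in each variable. It satisfies $u+w-1\le H\le\min(\alpha u,w)$, and hence
\begin{equation}\label{eq:gap}
u+w-2H\ \ge\ u-H\ \ge\ (1-\alpha)u.
\end{equation}
We call $H$ a \emph{solution} if, on the set $\{H>0\}$, the measure $\mu$ has a density $\rho$ that satisfies
\begin{equation}\label{eq:pde}
\rho=K(u,w,H)\,H_uH_w\quad\text{a.e.},\qquad K(u,w,H):=\frac1H+\frac1{u+w-2H}.
\end{equation}

An overlap function defines a distribution $\nu$ on pairs of positive integers. Draw $(u,w)$ from $\mu/\alpha$. Then label the positions $1,2,\dots$ independently as \emph{both}, \emph{integrated}, \emph{segregated} or \emph{neither}, with probabilities
\[
H,\qquad u-H,\qquad w-H,\qquad 1-u-w+H.
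\]
The first entry of the pair is the first position labelled both or integrated. The second entry is the first position labelled both or segregated.

\begin{proposition}\label{prop:limit}
For each $\alpha\in(0,1)$ there is exactly one solution $H$. Let $\mu$ and $\nu$ be its associated measures. If $n\to\infty$ and $m/n\to\alpha$, then for every $g:\mathbb N^2\to[0,1]$,
\begin{equation}\label{eq:ranks}
\frac1m\sum_{i\in C}g\big(\rk_i(x_i),\rk_i(y_i)\big)\longrightarrow\int g\,d\nu\qquad\text{in }L^1.
\end{equation}
In particular, $|N_C^+|/m$ and $|N_C^-|/m$ converge in $L^1$ to
\begin{equation}\label{eq:lambda}
\lambda^+(\alpha):=\frac1\alpha\int\frac{u-H}{u+w-H}\,d\mu
\quad\text{and}\quad
\lambda^-(\alpha):=\frac1\alpha\int\frac{w-H}{u+w-H}\,d\mu.
\end{equation}
\end{proposition}

The proof uses two auxiliary lemmas. The first concerns the equation alone.

\begin{lemma}\label{lem:pde}
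There is at most one solution. Any solution satisfies
\begin{equation}\label{eq:H}
uw<H(u,w)\le wu^{1-\alpha}\qquad(0<u<1,\ 0<w<\alpha)
\end{equation}
and
\begin{equation}\label{eq:Hu}
\frac{(1-\alpha)H}{u-H}\le H_u\le\frac Hu\qquad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
Consider a rectangle $[u_0,1]\times[w_0,\alpha]$ with $H(u_0,w_0)>0$. On it, $\rho$ is bounded by \eqref{eq:gap} and \eqref{eq:pde}, and
\begin{equation}\label{eq:int}
H(u,w)=\alpha u+w-\alpha+\int_u^1\!\!\int_w^\alpha\rho .
\end{equation}
Thus, for almost every $u$, we have $H_u(u,w)=\alpha-\int_w^\alpha\rho(u,s)\,ds$ for all $w$. Equation \eqref{eq:pde} is then a linear differential equation in $w$ for $H_u$, with value $\alpha$ at $w=\alpha$. Solving it gives
\begin{equation}\label{eq:exp}
H_u(u,w)=\frac{H(u,w)}u\exp\Big(-\int_w^\alpha\frac{H_w(u,s)}{u+s-2H(u,s)}\,ds\Big).
\end{equation}
By \eqref{eq:gap}, the integral lies between $0$ and $\ln\frac{u-H(u,w)}{(1-\alpha)u}$. This proves \eqref{eq:Hu} on $\{H>0\}$. On that set, it follows that $H/u$ is nonincreasing in $u$ and that $H/u^{1-\alpha}$ is nondecreasing in $u$. Comparison with $u=1$ gives $uw\le H\le wu^{1-\alpha}$ there.

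For $w>0$, the continuous function $H(\cdot,w)$ is positive at $u=1$ and is at least $uw$ wherever it is positive. So it is positive for all $u>0$, and the bounds hold on the whole domain. Suppose that $H(u,w)=uw$ at an interior point. Then $H(u',w)=u'w$ for all $u'\in[u,1]$, and the integral in \eqref{eq:exp} vanishes for almost all such $u'$. This forces $H(u',w)=\alpha u'$, contradicting $w<\alpha$.

For uniqueness, let two solutions have densities $\rho$ and $\tilde\rho$. On $[\varepsilon,1]\times[\varepsilon,\alpha]$, the function $D=|\rho-\tilde\rho|$ is bounded, and $K$ is bounded and Lipschitz in $H$ over the range $uw\le H\le\min(\alpha u,w)$. By \eqref{eq:pde} and \eqref{eq:int}, there is a constant $L$ such that, almost everywhere on this rectangle,
\[
D(u,w)\le L\Big(\int_u^1D(s,w)\,ds+\int_w^\alpha D(u,s)\,ds+\int_u^1\!\!\int_w^\alpha D\Big).
\]
The essential supremum $M$ of $D(u,w)e^{\kappa(u+w)}$ on the rectangle therefore satisfies $M\le L(2/\kappa+1/\kappa^2)M$ for each $\kappa>0$. Taking $\kappa$ large gives $D=0$ there. As $\varepsilon$ is arbitrary, the solutions coincide.
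\end{proof}

The second lemma counts the agents who are discovered during a short window of each run. Fix integers $1\le d'\le a\le n$ and $1\le d\le b\le m$. Let $A$ consist of the last $a$ agents discovered in the integrated run, and $I$ of the first $d'$ of these. Let $B$ consist of the last $b$ agents discovered in the segregated run, and $J$ of the first $d$ of these. Put
\[
U=A\cap B,\qquad W=A\cup B,\qquad V=I\cap J\subseteq U,\qquad p=|U|/|W|.
\]
Let $f$ be a function from preference lists to $[0,1]$, which may depend on $(A,B)$. Let $\bar f$ be its average over all $n!$ lists.

\begin{lemma}\label{lem:window}
For $\eta\in(0,1)$, let $\cE$ be the event that $|U|\ge\eta n$ and $|W\setminus U|\ge\eta n$. There are $\delta_0,L>0$, depending only on $\eta$, such that
\[
\EE\left[\one_{\cE}\,\bigg|\sum_{i\in V}f(\succ_i)-\bar f\,\frac{|I\cap U|\,|J\cap U|}{(1-p)\,|U|}\bigg|\right]\le L\delta^{5/2}n
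\]
whenever $0<\delta\le\delta_0$, $d,d'\le\delta n$, and $n$ is large enough in terms of $\eta$ and $\delta$.
\end{lemma}

Informally, the segregated run enters $I$ about $|I\cap U||J\cap U|/|U|$ times. After each entry the two runs move together, as in Section \ref{sec:example}, through $1/(1-p)$ agents on average.

\begin{proof}
Write $\EE'[\,\cdot\,]=\EE[\one_\cE\,\cdot\,]$. Implicit constants depend only on $\eta$. We take $\delta\le\eta/2$ and $\sqrt n\le\delta^3n$, so that $\EE X=O(\delta^3n)$. On $\cE$ we have $p\le1-\eta$. Let $Z=|V|$, and let $\theta(i)=\best_i(W)$ for $i\in U$.

\medskip\noindent\emph{Step 1: common stretches.} Say that $i\in V$ is \emph{linked} to $i'\in V$ if $i'=\theta(i)$ and $i'$ is discovered immediately after $i$ in both runs. The links split $V$ into maximal chains, which we call \emph{stretches}. Let $Z_l$ count the members of $V$ with at least $l$ predecessors in their stretch, so that $Z_0=Z$.

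By Lemma \ref{lem:basic}(b), the event that $\cE$ holds and $i$ is counted in $Z_l$ is determined by $(\pi,\succ_{-i})$. On this event, so are $A$, $B$, $A_i$ and $B_i$. A link out of $i$ requires $\theta(i)\in U$, which has conditional probability $p$. Hence $\EE'Z_{l+1}\le(1-\eta)\EE'Z_l$. The number of stretches is $Y=Z_0-Z_1$, and the sum of their squared sizes is at most $2\sum_lZ_l$. Therefore
\begin{equation}\label{eq:stretch}
\EE'Y\ge\eta\,\EE'Z,\qquad \EE'\sum_{\text{stretches }S}|S|^2\le\frac2\eta\,\EE'Z.
\end{equation}

Call $i\in V$ \emph{faulty} if one of the following holds:
\begin{enumerate}
\item[(i)] she is irregular in some run, or is the last member of $I$ or of $J$;
\item[(ii)] $\theta(i)\in(A\setminus A_i)\cup(B\setminus B_i)$;
\item[(iii)] neither (i) nor (ii) holds, $\theta(i)\notin U$, and $\best_i(B_i)\in I$.
\end{enumerate}
Suppose that $i\in V$ is not faulty. If $\theta(i)\in U$, then $\theta(i)\in A_i\cap B_i$, and $i$ is linked to $\theta(i)$. If $\theta(i)\notin U$, the next agent of the segregated run is outside $I$.

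At most $X+2$ agents satisfy (i). Fix $(\pi,\succ_{-i})$ such that $i\in V$ and $\cE$ holds. Then (ii) has probability at most $2\delta/\eta$. In case (iii) we cannot have $\theta(i)\in B\setminus A$, since this would give $\best_i(B_i)=\theta(i)\notin I$. So $h:=\theta(i)$ lies in $A_i\setminus B$. By regularity, $i$ points only to $h$ in the integrated run, and $h=\best_i(W\cup P_i)$, where $P_i$ is the path when she is discovered in that run. All lists with which she points only to $h$ produce the same integrated run, and so the same set $I=I_h$. Given $\best_i(W\cup P_i)=h\notin B$, the house $\best_i(B_i)$ is uniform on $B_i$. It lies in $I_h$ with probability at most $\delta n/|B_i|\le2\delta/\eta$. Summing over $h$ and $i$, the number $\Phi$ of faulty agents satisfies
\begin{equation}\label{eq:faulty}
\EE'\Phi\le O(\delta)\,\EE'Z+O(\delta^3n).
\end{equation}

\medskip\noindent\emph{Step 2: the integrated window.} We reveal information in three stages, to which Lemma \ref{lem:basic}(c) applies. In the first stage we reveal $\pi$, and where each agent points in the integrated run up to the first moment at which the undiscovered set is $A$. We also reveal the full lists of the first $m-b$ agents of the segregated run. This determines $A$, $B$ and $\cE$, and asks nothing about the lists of members of $U$.

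In the second stage we follow the integrated run until all of $I$ is discovered. We reveal where agents point, and also the full list of each member of $I\cap U$ when she is discovered. Let these members be $e_1,\dots,e_q$ in order, so that $q=|I\cap U|\le\delta n$. Each of their lists is uniform given all that was revealed before it. If we continue the sequence of lists beyond $q$ with fresh uniform lists, it is thus i.i.d.\ given the first stage. Let $f_r$ be the value of $f$ on the $r$th list, and let $\xi_r$ indicate that its best house in $W$ lies in $U$.

The \emph{tail} of $e_r$ is $\{e_r,\dots,e_s\}$, where $s$ is the first index in $[r,q]$ with $\xi_s=0$, or $s=q$ if there is none. Let $\ell(e_r)$ be its size, and let $F(e_r)=f_r+\dots+f_s\le\ell(e_r)$. Set $\ell=F=0$ outside $I\cap U$.

Define $c_1=1$ and $c_{r+1}=1+\xi_rc_r$. For $r\le q$, exactly $c_r$ tails contain $e_r$. Within a maximal tail, the values of $\ell$ are those of $c$ in reverse order. Hence $\sum_hF(h)=\sum_{r\le q}c_rf_r$ and $\sum_h\ell(h)^2=\sum_{r\le q}c_r^2$. Given the first stage, $c_r>l$ has probability at most $p^l$. So $\EE'c_r^2=O(1)$, and
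\begin{equation}\label{eq:tails}
\EE'\sum_h\ell(h)^2=O(\delta n).
\end{equation}
Since $c_r$ depends only on earlier lists, the partial sums of $c_r(f_r-\bar f)$ and of $c_r(\xi_r-p)$ are martingales. By Doob's inequality, their absolute values at $q$ have $\EE'$-expectation $O(\sqrt n)$. So does $c_{q+1}\le(\sum_{r\le n+1}c_r^2)^{1/2}$. Summing the recursion gives $\sum_{r\le q}(1-\xi_r)c_r=q+1-c_{q+1}$. Together, these facts yield
\begin{equation}\label{eq:F}
\EE'\,\Big|\sum_hF(h)-\frac{q\bar f}{1-p}\Big|=O(\sqrt n).
\end{equation}

\medskip\noindent\emph{Step 3: the segregated window.} Let $i_1,\dots,i_d$ be the members of $J$ in order. In the third stage we reveal their full lists one at a time. The identity of $i_t$ is known before her turn. For $t<d$, put
\[
h_t=\best_{i_t}(B_{i_t}),\qquad U_t=U\setminus\{i_1,\dots,i_t\}.
\]
Then $|U_t|\ge\eta n/2$ on $\cE$, and $i_{t+1}=h_t$ unless $i_t$ is irregular in the segregated run.

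Call $t<d$ \emph{clean} if $i_t\notin I$ and $i_t$ did not point during the second stage. An agent outside $I$ who points in that stage is either irregular or the last agent discovered before it. So at most $X+1$ times $t<d$ with $i_t\notin I$ fail to be clean.

At a clean time, everything known about $\succ_{i_t}$ has the form $\best_{i_t}(R)=h$, with $A\subseteq R$ and $h\notin A$. These statements, and the set $B_{i_t}$, are invariant under permutations of $U_t$. Consequently:
\begin{equation}\label{eq:unif}
\text{at a clean time, given the past and } h_t\in U,\ h_t\text{ is uniform on }U_t.
\end{equation}
An \emph{entry} is a clean time $t$ with $h_t\in I$. By \eqref{eq:tails} and \eqref{eq:unif},
\begin{equation}\label{eq:entries}
\EE'\sum_{\text{entries }t}\ell(h_t)^2\le\delta n\cdot\frac2{\eta n}\,\EE'\sum_h\ell(h)^2=O(\delta^2n).
\end{equation}
This also bounds the expected number of entries.

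Suppose that a stretch starts at $i_{t+1}$, where $0\le t<d$, and that $t$ is not an entry with $h_t=i_{t+1}$. There are four possibilities: $t=0$; or $i_t\in I$, in which case she is faulty by Step 1; or $i_t\notin I$ and $t$ is not clean; or $t$ is clean and $i_t$ is irregular. So there are at most $\Phi+2X+2$ such stretches. From \eqref{eq:stretch}, \eqref{eq:faulty} and \eqref{eq:entries},
\[
\eta\,\EE'Z\le\EE'Y\le O(\delta^2n)+O(\delta)\,\EE'Z.
\]
If $\delta_0$ is small enough, it follows that
\begin{equation}\label{eq:Z}
\EE'Z=O(\delta^2n),\qquad\EE'\Phi=O(\delta^3n).
\end{equation}

Match an entry $t$ with the stretch starting at $i_{t+1}$ if $h_t=i_{t+1}$ and this stretch has no faulty member. By Step 1, the stretch is then exactly the tail of $h_t$. At most $\Phi+X$ entries and $2\Phi+2X+2$ stretches are unmatched. We bound the total size of the unmatched stretches, and of the tails of unmatched entries, by the Cauchy--Schwarz inequality. With \eqref{eq:stretch}, \eqref{eq:entries} and \eqref{eq:Z}, this gives
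\begin{equation}\label{eq:match}
\EE'\,\Big|\sum_{i\in V}f(\succ_i)-\sum_{\text{entries }t}F(h_t)\Big|=O\big(\sqrt{\delta^3n\cdot\delta^2n}\big)=O(\delta^{5/2}n).
\end{equation}

\medskip\noindent\emph{Step 4: summing over entries.} Let $T$ be the set of clean times with $h_t\in U$. As $F$ vanishes outside $I$, the sum over entries in \eqref{eq:match} equals $\sum_{t\in T}F(h_t)$. Put
\[
\bar F_t=\frac1{|U_t|}\sum_{h\in U_t}F(h),\qquad F_*=\frac{q\bar f}{(1-p)|U|}.
\]
By \eqref{eq:unif}, the terms $\one_{\{t\in T\}}(F(h_t)-\bar F_t)$ are martingale differences, and \eqref{eq:entries} bounds the sum of their second moments. Hence
\[
\EE'\,\Big|\sum_{t\in T}\big(F(h_t)-\bar F_t\big)\Big|=O(\sqrt n).
\]
On $\cE$ we have $F_*=O(\delta)$ and $|U\setminus U_t|\le\delta n$. So, for every $t$,
\[
|\bar F_t-F_*|\le\frac2{\eta n}\bigg(\Big|\sum_hF(h)-\frac{q\bar f}{1-p}\Big|+\sum_{h\in V}\ell(h)\bigg)+O(\delta^2).
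\]
Cauchy--Schwarz, \eqref{eq:tails} and \eqref{eq:Z} give $\EE'\sum_{h\in V}\ell(h)=O(\delta^{3/2}n)$. Using \eqref{eq:F} and $|T|\le\delta n$, we obtain
\[
\EE'\,\Big|\sum_{t\in T}F(h_t)-F_*|T|\Big|=O(\delta^{5/2}n).
\]
Finally, $|T|$ differs from $|J\cap U|$ by at most $Z+2X+2$. Replacing $F_*|T|$ with $F_*|J\cap U|$ thus costs $O(\delta^3n)$ in expectation. With \eqref{eq:match}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
Let $\mu_n$ put mass $1/n$ at the point
\[
\Big(\frac{|A_i|+1}n,\ \alpha\,\frac{|B_i|+1}m\Big)
\]
for each $i\in C$, and let $H_n$ be its distribution function. For $u,w\ge\delta$, let $Q_\delta(u,w)=(u-\delta,u]\times(w-\delta,w]$. This square corresponds to a pair of windows with $a=\lfloor un\rfloor$ and $b=\lfloor wm/\alpha\rfloor$, whose lengths are at most $2\delta n$ for large $n$. For these windows,
\begin{align*}
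|U|/n&=H_n(u,w),& |I\cap U|/n&=H_n(u,w)-H_n(u-\delta,w),\\
|V|/n&=\mu_n(Q_\delta(u,w)),& |J\cap U|/n&=H_n(u,w)-H_n(u,w-\delta).
\end{align*}
Note also that $\frac1{(1-p)|U|}=\frac1{|U|}+\frac1{a+b-2|U|}$. We call $Q_\delta(u,w)$ a \emph{grid square} if $1-u$ and $\alpha-w$ are multiples of $\delta$.

\medskip\noindent\emph{Convergence of the overlap.} The measures of mass at most one on $[0,1]\times[0,\alpha]$ form a compact metrizable space. So every subsequence of $(\mu_n)$ has a further subsequence that converges in distribution to a random measure $\mu$. By Skorokhod's theorem, we may take the convergence to be almost sure. Let $H$ be the distribution function of $\mu$.

Clearly $H_n(1,w)\to w$. By Lemma \ref{lem:basic}(a), $nH_n(u,\alpha)$ is hypergeometric, so $H_n(u,\alpha)\to\alpha u$ in probability. Thus $H$ is almost surely an overlap function. It is continuous, so $H_n\to H$ uniformly.

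Where $H(u,w)>0$ and $u,w\ge\delta$, define
\[
\Delta_\delta(u,w)=\mu(Q_\delta(u,w))-K(u,w,H(u,w))\,[H(u,w)-H(u-\delta,w)]\,[H(u,w)-H(u,w-\delta)].
\]
Fix $\varepsilon\in(0,1)$. If $H(u,w)>\varepsilon$, then by \eqref{eq:gap} the event $\cE$ with $\eta=(1-\alpha)\varepsilon/2$ holds for all large $n$. Lemma \ref{lem:window} and Fatou's lemma give, for small $\delta$ and uniformly in $(u,w)$,
\begin{equation}\label{eq:Delta}
\EE\big[\one_{\{H(u,w)>\varepsilon\}}|\Delta_\delta(u,w)|\big]=O_{\varepsilon,\alpha}(\delta^{5/2}).
\end{equation}

Let $\delta$ run through the powers of $1/2$. There are at most $\delta^{-2}$ grid squares, so the sum of $\one_{\{H>\varepsilon\}}|\Delta_\delta|$ over them has expectation $O(\delta^{1/2})$. These bounds are summable, so this sum tends to zero almost surely. Now cover any closed rectangle in $\{H>\varepsilon\}$ by the grid squares that meet it. Their upper right corners lie in $\{H>\varepsilon\}$, so each has mass at most $2\delta^2/((1-\alpha)\varepsilon)+|\Delta_\delta|$. Letting $\delta\to0$ shows that $\mu$ has a bounded density on $\{H>\varepsilon\}$. Taking $\varepsilon$ rational, $\mu$ almost surely has a density $\rho$ on $\{H>0\}$.

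By Lebesgue's differentiation theorem, $\Delta_\delta/\delta^2\to\rho-KH_uH_w$ almost everywhere on $\{H>0\}$. Divide \eqref{eq:Delta} by $\delta^2$, integrate over $(u,w)$ and apply Fatou's lemma. This shows that, almost surely, the limit vanishes almost everywhere. So $H$ is almost surely a solution. In particular a solution exists, and it is unique by Lemma \ref{lem:pde}. Hence $H_n$ converges to it uniformly, in probability, along the whole sequence.

\medskip\noindent\emph{Convergence of the ranks.} Let $\varphi(u,w)$ be the conditional expectation of $g$ given $(u,w)$ in the construction of $\nu$, so that $\int g\,d\nu=\alpha^{-1}\int\varphi\,d\mu$. The larger of the two positions exceeds $l$ with probability at most $(1-u)^l+(1-w)^l$. Therefore $\varphi$ is continuous for $u,w>0$.

Fix a small $\varepsilon>0$, a sufficiently small $\delta<\varepsilon/2$, and a grid square with $u,w\ge\varepsilon$. By \eqref{eq:gap} and \eqref{eq:H}, the event $\cE$ with $\eta=(1-\alpha)\varepsilon^2/2$ has probability tending to one. Take
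\[
f(\succ_i)=g\big(\rk_i(\best_i(A)),\ \rk_i(\best_i(B))\big).
\]
In a fresh uniform list, the memberships in $A$ and $B$ of the first $l$ houses converge in law to the independent labels that define $\nu$. The same geometric tail bound holds for sampling without replacement. Thus $\bar f\to\varphi(u,w)$ in probability.

For $i\in V$, we have $f(\succ_i)=g(\rk_i(x_i),\rk_i(y_i))$ unless $i$ is irregular, or $\best_i(A)\notin A_i$, or $\best_i(B)\notin B_i$. By Lemma \ref{lem:basic}(b), the last two events have conditional probability $O(\delta)$ on $\cE$. By \eqref{eq:Z}, the expected number of exceptions on $\cE$ is $O(\delta^3n)$. Applying Lemma \ref{lem:window} to $f$ and to the constant 1, we conclude that
\[
\limsup_{n\to\infty}\EE\,\Big|\frac1n\sum_{i\in V}g(\rk_i(x_i),\rk_i(y_i))-\varphi(u,w)\,\mu(Q_\delta(u,w))\Big|=O_{\varepsilon,\alpha}(\delta^{5/2}).
\]
Summing over these squares gives an error of $O_{\varepsilon,\alpha}(\delta^{1/2})$. The region they leave uncovered has $\mu$-mass at most $2\varepsilon$, and holds at most $2\varepsilon n+o(n)$ agents. Letting $\delta\to0$ and then $\varepsilon\to0$ proves \eqref{eq:ranks}.

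Finally, the first entry of the pair is the smaller one exactly when the first label other than \emph{neither} is \emph{integrated}. Given $(u,w)$, this has probability $(u-H)/(u+w-H)$. The opposite strict inequality has probability $(w-H)/(u+w-H)$. This gives \eqref{eq:lambda}.
\end{proof}

\section{Explicit Average-case Bounds}\label{sec:bounds}

The limits in Proposition \ref{prop:limit} can be estimated without solving the equation.

\begin{proposition}\label{prop:bounds}
Let $\alpha\in(0,1)$ and $\beta=\alpha/(1-\alpha)$. Then
\begin{equation}\label{eq:win}
\lambda^+(\alpha)>\int_0^1\!\!\int_0^1\frac u{u+\beta v}\,du\,dv
\end{equation}
and
\begin{equation}\label{eq:lose}
\int_0^1\!\!\int_0^1\frac{\alpha v(u^\alpha-u)}{u+\alpha v(u^\alpha-u)}\,du\,dv
\ \le\ \lambda^-(\alpha)\ \le\
\int_0^1\!\!\int_0^1\frac{\beta v(1-u)}{u+\beta v}\,du\,dv.
\end{equation}
\end{proposition}

\begin{proof}
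By Lemma \ref{lem:pde}, $H$ is positive off the axes, so $\mu$ has a density on the whole rectangle. Draw $(u,w)$ from $\mu/\alpha$. Then $u$ is uniform on $[0,1]$, and $H_u(u,\cdot)/\alpha$ is the continuous conditional distribution function of $w$. Hence $v:=H_u(u,w)/\alpha$ is uniform on $[0,1]$ and independent of $u$.

Put $r=H/u$ and $z=r/(1-r)$. By \eqref{eq:H} and \eqref{eq:Hu}, almost surely
\[
ru^\alpha\le w<r,\qquad r\ge\alpha v,\qquad z\le\beta v.
\]
It follows that
\begin{align*}
\frac{u-H}{u+w-H}&=\frac{u(1-r)}{u(1-r)+w}>\frac u{u+z}\ge\frac u{u+\beta v},\\
\frac{w-H}{u+w-H}&\le\frac{r(1-u)}{u+r(1-u)}=\frac{z(1-u)}{u+z}\le\frac{\beta v(1-u)}{u+\beta v}.
\end{align*}
Also $w-H\ge r(u^\alpha-u)\ge\alpha v(u^\alpha-u)$, and $s/(u+s)$ increases with $s$. Taking expectations gives the three bounds.
\end{proof}

Direct integration shows that the right-hand sides of \eqref{eq:win} and \eqref{eq:lose} are, respectively,
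\begin{gather*}
\frac12+\frac{\ln(1+\beta)}{2\beta}-\frac\beta2\ln\Big(1+\frac1\beta\Big),\\
\Big(\frac\beta2+\frac{\beta^2}3\Big)\ln\Big(1+\frac1\beta\Big)-\frac\beta3+\frac16-\frac{\ln(1+\beta)}{6\beta}.
\end{gather*}
Their integrands show that the first decreases with $\beta$ and that the second increases strictly, with limit $1/2$. So the benchmark of one half from Section \ref{sec:lit} is improved for every $\alpha\in(0,1)$. Evaluating at $\beta=1$ gives the following.

\begin{corollary}\label{cor:majority}
If $0<\alpha\le1/2$, then $\lambda^+(\alpha)>1/2$ and $\lambda^-(\alpha)\le\frac23\ln2-\frac16<0.296$.
\end{corollary}

Table \ref{tab} sets our bounds beside the largest simulations reported by \citet{kmo}.

\begin{table}[ht]
\centering
\caption{Percentages of winners and losers with $k$ communities. The bounds concern the limit with $\alpha=1/k$ and are rounded outwards. The simulated values concern finite markets and are taken from \citet{kmo}.}\label{tab}
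\medskip
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{Winners}&\multicolumn{2}{c}{Losers}\\
$k$&Lower bound&Simulated&Upper bound&Simulated\\ \midrule
2&50.0&55.40&29.6&22.17\\
3&63.0&66.06&23.2&18.99\\
5&74.5&75.88&17.0&14.88\\ \bottomrule
\end{tabular}
\end{table}

For small population shares, the two bounds on losers nearly coincide.

\begin{proposition}\label{prop:small}
As $\alpha\to0$,
\[
\lambda^-(\alpha)=\frac\alpha2\ln\frac1\alpha-\frac\alpha4+O(\alpha^2\ln^2\alpha).
\]
\end{proposition}

\begin{proof}
For $0<s\le1$, let
\[
\psi(s)=\int_0^1\frac{s(1-t)}{t+s}\,dt=s(1+s)\ln\Big(1+\frac1s\Big)-s=s\ln\frac1s-s+O\Big(s^2\ln\frac es\Big).
\]
The upper bound in \eqref{eq:lose} is $\int_0^1\psi(\beta v)\,dv$. In the lower bound, put $s=\alpha v$ and substitute $t=u^{1-\alpha}$. The inner integral becomes
\[
\int_0^1\frac{s(1-t)}{t+s(1-t)}(1+\beta)t^\beta\,dt\ \ge\ \psi(s)-\beta s\int_0^1\frac{\ln(1/t)}{t+s}\,dt,
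\]
where we used $t^\beta\ge1-\beta\ln(1/t)$. Splitting the last integral at $t=s$ shows that it is $O(\ln^2(e/s))$. Since $\beta=\alpha+O(\alpha^2)$, the value $\lambda^-(\alpha)$ is within $O(\alpha^2\ln^2\alpha)$ of
\[
\int_0^1\Big(\alpha v\ln\frac1{\alpha v}-\alpha v\Big)dv=\frac\alpha2\ln\frac1\alpha-\frac\alpha4.\qedhere
\]
\end{proof}

We end with the whole economy. The number of communities may now grow with $n$, and some of them may stay small.

\begin{proposition}\label{prop:economy}
Fix $\varepsilon\in(0,1)$. As $n\to\infty$, uniformly over partitions with $\max_jn_j\le(1-\varepsilon)n$,
\[
\EE\,\bigg|\frac{|N^\pm|}n-\sum_{j=1}^k\frac{n_j}n\,\lambda^\pm\Big(\frac{n_j}n\Big)\bigg|\longrightarrow0.
\]
\end{proposition}

\begin{proof}
Set $\lambda^+(0)=1$ and $\lambda^-(0)=0$. We first show that both functions are continuous on $[0,1)$. At zero this follows from Proposition \ref{prop:bounds}. Let $\alpha_l\to\alpha\in(0,1)$. By Proposition \ref{prop:limit}, we can choose markets of increasing size such that, in the $l$th, $m/n$ is within $1/l$ of $\alpha_l$ and $\EE|N_C^\pm|/m$ is within $1/l$ of $\lambda^\pm(\alpha_l)$. Applying Proposition \ref{prop:limit} to this sequence gives $\lambda^\pm(\alpha_l)\to\lambda^\pm(\alpha)$.

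By the triangle inequality, it suffices to show that $\EE\big||N_C^\pm|/m-\lambda^\pm(m/n)\big|\to0$ uniformly over $1\le m\le(1-\varepsilon)n$. By compactness, we need only consider sequences with $m/n\to\alpha\in[0,1-\varepsilon]$. For $\alpha>0$, Proposition \ref{prop:limit} and continuity apply.

Suppose that $\alpha=0$. An agent $i\in C$ wins if she is regular in the integrated run and $\best_i(A_i\cup C)\notin C$. By Lemma \ref{lem:basic}, the set $A_i$ is independent of $\succ_i$, and $|A_i|+1$ is uniform on $\{1,\dots,n\}$. So she fails to win with probability at most
\[
\frac1n\sum_{a=1}^n\frac m{\max(m,a)}+O(n^{-1/2})\le\frac mn\Big(1+\ln\frac nm\Big)+O(n^{-1/2}),
\]
which tends to zero.
\end{proof}

\begin{corollary}
Suppose that no community has more than $n/2$ members. With probability tending to one as $n\to\infty$, more than $n/2$ agents strictly gain from integration and fewer than $0.3n$ lose.
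\end{corollary}

\begin{proof}
By Corollary \ref{cor:majority} and continuity, the minimum of $\lambda^+$ on $[0,1/2]$ exceeds $1/2$, and the maximum of $\lambda^-$ there is below $0.3$. Now apply Proposition \ref{prop:economy}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under independent and uniform preferences, the fractions of winners and losers in a large community with population share $\alpha\in(0,1)$ are asymptotically deterministic and depend only on $\alpha$. A positive fraction always loses, by \eqref{eq:lose}. If $\alpha\le1/2$, however, then with probability tending to one a strict majority would support the merger even after seeing its outcome.

Three questions remain open. First, our limit theorem excludes a community of $n-o(n)$ agents, for which \eqref{eq:gap} degenerates. Second, we have neither a closed form for $\lambda^\pm$ nor a rate of convergence in $n$. Third, the symmetry behind \eqref{eq:unif} fails when some houses are more popular than others, so correlated preferences need a further argument.

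\end{document}
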